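# Stable Steerable Kernels for Non-Compact Groups: A Classification and a Wigner-Eckart Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steerable convolutional networks are equivariant under translations and under a linear group $G$. For compact $G$, Lang and Weiler described all steerable kernels by a Wigner-Eckart theorem, and they asked for an extension to non-compact groups. There the kernel constraint has many solutions, but a solution need not define a bounded layer. This work determines which solutions do. Let $G\le \mathrm{GL}(d,\mathbb R)$ be a Lie group with finitely many components and let $1<p<\infty$, $p\neq2$. We prove that a subspace is spanned by the support of an $L^p$-bounded steerable kernel if and only if $G$ acts on it through a compact extension of a multi-parameter dilation group. The same holds for every subgroup of $\mathrm{GL}(d,\mathbb R)$ once $p$ is far enough from $2$. Kernels may be arbitrary distributions, and field types may be finite-dimensional or unitary. For finite-dimensional types we then parameterize all bounded layers by 1) reduced matrix elements, 2) Clebsch-Gordan coefficients, and 3) products of Mellin characters and spherical harmonics. In particular, scale symmetry admits a complete analog of the compact theory, whereas for $p\ne2$ every $L^p$-bounded Lorentz-steerable convolution in dimension $d\ge3$ acts pointwise.

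## 1 Introduction

Many symmetries of physics do not form a compact group. Changes of scale, Galilei boosts and Lorentz boosts can distort a bounded region without limit. An operator that respects such a symmetry has to treat all of the distorted regions alike, and it is not clear that it can do so and remain bounded.

Equivariant deep learning faces the same question. The linear layers of a steerable CNN (Cohen & Welling, 2017) are convolutions whose kernels satisfy an equivariance constraint under a group $G\le\mathrm{GL}(d,\mathbb R)$. Lang & Weiler (2021) solved this constraint for all compact $G$. They closed by asking for the non-compact case, and named scalings and the Lorentz group as targets.

For compact $G$ it suffices to solve the constraint orbit by orbit, since a radial cutoff then gives a bounded layer. For non-compact $G$ the orbits are typically unbounded, and a cutoff destroys equivariance. One therefore has to find out which solutions define bounded layers at all. We call a layer *stable* if it is bounded on $L^p$ for some $p\ne2$. This is a weak requirement. It holds for every integrable kernel, and also for singular kernels such as those of the Riesz transforms.

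The contributions of this work are:

- A **classification** of the linear groups that admit stable steerable layers (Theorem 4.1). Rotations and dilations are the only possibilities, even if infinite-dimensional unitary field types are allowed.
- A **Wigner-Eckart theorem** for these layers (Theorem 4.2), which gives a complete system of stable basis kernels.
- A **formula** for the directions in which stable layers can move information when $G$ is algebraic (Corollary 4.3). For the Lorentz group, $\mathrm{SL}(d)$ and $\mathrm{GL}(d)$ there are no such directions.

**Outline.** Section 2 defines stable layers and Section 3 introduces their building blocks. Section 4 states the results and outlines the proofs. Sections 5 and 6 discuss earlier work and examples. Complete proofs are in Appendices A to D.

## 2 Symmetry-Constrained Layers and their Stability

**Feature fields.** Let $G$ be any subgroup of $\mathrm{GL}(d,\mathbb R)$. A field type is a representation $\rho$ of $G$ on a separable complex Hilbert space $V$. A field $F:\mathbb R^d\to V$ transforms under the affine map $x\mapsto gx+b$ into
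$$x\mapsto\rho(g)F\big(g^{-1}(x-b)\big).$$
We always assume that the input and output types of a layer are **both finite-dimensional or both unitary**. The first case contains all tensor fields. The second contains the unitary irreps and the regular representation of a non-compact Lie group.

**Definition 2.1 (Stable Steerable Layer).** Let $1<p<\infty$. An *$L^p$-stable $G$-steerable layer* is a bounded linear operator $T:L^p(\mathbb R^d,V_{\rm in})\to L^p(\mathbb R^d,V_{\rm out})$ that commutes with the action of $\mathbb R^d\rtimes G$.

**The kernel constraint.** Such a layer is a convolution with an operator-valued distribution $K$. Its Fourier transform $\widehat K$, the *symbol*, is a function with $\|\widehat K(\xi)\|\le\|T\|$. This follows by applying Hörmander (1960) to the matrix elements of $T$. We regard frequencies $\xi$ as linear forms, so that $g^{\top}\xi=\xi\circ g$. With the notation $g\cdot B:=\rho_{\rm out}(g)B\rho_{\rm in}(g)^{-1}$, equivariance means
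$$\widehat K(g^{-\top}\xi)=g\cdot\widehat K(\xi)\qquad\text{for all } g\in G\text{ and almost all }\xi. \tag{1}$$

**Definition 2.2 (Reach).** The *reach* of a layer is the linear span of the support of $K$.

The reach is a $G$-invariant subspace $W$. The layer acts on each slice $x+W$ separately (Lemma A.1). In particular, a layer of reach $\{0\}$ is *pointwise*: $(TF)(x)=BF(x)$ for a fixed intertwiner $B$.

## 3 Building Blocks of Stable Steerable Kernels

**Rotations and dilations.** The following groups are the natural symmetries of product singular integrals.

**Definition 3.1 (Rotation-Dilation Group).** Let $W=W_1\oplus\dots\oplus W_r$, and let $D_i=\mathrm{id}+N_i$ with $N_i$ nilpotent on $W_i$. Put
$$a_t=\exp(t_1D_1)\oplus\dots\oplus\exp(t_rD_r),\qquad A=\{a_t:t\in\mathbb R^r\}.$$
Let $C\le\mathrm{GL}(W)$ be a compact group that permutes the pairs $(W_i,D_i)$. That is, for each $c\in C$ there is a permutation $\pi$ with $cW_i=W_{\pi(i)}$ and $cD_ic^{-1}=D_{\pi(i)}$. Then $CA=C\ltimes A$ is a *rotation-dilation group*.

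**Definition 3.2 (Admissible Subspace, Core).** A $G$-invariant subspace $W\subseteq\mathbb R^d$ is *admissible* if $G|_W$ is contained in a rotation-dilation group. The *core* $W_G$ is the sum of all admissible subspaces.

**Harmonic basis functions.** Fix a rotation-dilation group on $W$. Choose a $C$-invariant Euclidean norm on the dual space $W^*$ for which the $W_i^*$ are orthogonal, and set
$$|\xi|_*^2=\int_{-\infty}^0|a_{(s,\dots,s)}^{\top}\xi|^2\,ds.$$
This norm has the same two properties, and it increases strictly along dilations. Let $S_i$ be its unit sphere in $W_i^*$. Each nonzero $\xi_i\in W_i^*$ is uniquely of the form $\exp(t_iD_i^\top)\theta_i$ with $\theta_i\in S_i$. This gives coordinates $(t,\theta)$ on the open set of full measure
$$\mathcal M=\{\xi:\text{all }\xi_i\ne0\}\cong\mathbb R^r\times S_1\times\dots\times S_r .$$
The group $A$ translates $t$. The group $C$ permutes the entries of $t$ and acts orthogonally on $\theta$.

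Let $\mathcal H$ be the linear span of the functions
$$e^{i\tau\cdot t}P(\theta),\qquad \tau\in\mathbb R^r,\quad P\text{ a polynomial}.$$
Each of them generates a finite-dimensional bounded representation of $CA$. Suppose that $G|_W\le CA$, and let $G$ act by $Y\mapsto Y\circ g^\top$. Then $\mathcal H$ is an algebraic direct sum
$$\mathcal H=\bigoplus\nolimits_j\bigoplus\nolimits_i V_{ji}$$
of copies $V_{ji}$ of finite-dimensional unitary irreps $V_j$ of $G$. The multiplicities may be infinite. The *harmonic basis functions* $Y_{ji}^m\in V_{ji}$ are the copies of a fixed orthonormal basis of $V_j$.

**Clebsch-Gordan coefficients.** For finite-dimensional types $V_l$ and $V_J$, choose a basis of $\mathrm{Hom}_G(V_j\otimes V_l,V_J)$ and index it by $s$. Following Lang & Weiler (2021), we write $\langle s,JM|jm;ln\rangle$ for the matrix elements of its members.

## 4 A Classification and a Wigner-Eckart Theorem for Stable Kernels

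We write $p'=p/(p-1)$. Lie subgroups are not assumed to be closed.

**Theorem 4.1 (Classification).** *For every subgroup $G\le\mathrm{GL}(d,\mathbb R)$ there is a number $p_G\in[2,\infty)$ with the following property. If $1<p<\infty$ and $\max(p,p')>p_G$, then these conditions on a subspace $W\subseteq\mathbb R^d$ are equivalent:*

*(a) $W$ is the reach of an $L^p$-stable $G$-steerable layer.*

*(b) $W$ is admissible.*

*(c) $W$ is the reach of a $G$-steerable layer between finite-dimensional unitary types that is stable for all exponents in $(1,\infty)$.*

*One can take $p_G=2$ if $G$ is a Lie group with finitely many components, or if $G$ is virtually solvable. Moreover, for every $G$ and every $p\ne2$, each unipotent element of $G$ acts as the identity on the reach of each $L^p$-stable layer.*

The reach of a direct sum of layers is the sum of their reaches. Hence the core $W_G$ is itself admissible. We fix a rotation-dilation group containing $G|_{W_G}$ and use its harmonic basis functions.

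**Theorem 4.2 (Wigner-Eckart Theorem for Stable Kernels).** *Let $G$ and $p$ be as in Theorem 4.1, and let $V_l,V_J$ be finite-dimensional types. The symbols*
$$\langle JM|\widehat K_{jis}(\xi)|ln\rangle=\sum_m\ \underbrace{\langle s,JM|jm;ln\rangle}_{\text{Clebsch-Gordan}}\ \underbrace{\overline{Y_{ji}^m\big(\xi|_{W_G}\big)}}_{\text{harmonics}} \tag{2}$$
*define linearly independent $G$-steerable layers $T_{jis}$, which are stable for all exponents in $(1,\infty)$. The space of all $L^p$-stable $G$-steerable layers from type $V_l$ to type $V_J$ is the closure, in the strong operator topology, of the finite sums $\sum\lambda_{jis}T_{jis}$.*

The coefficients $\lambda_{jis}\in\mathbb C$ are the reduced matrix elements, that is, the learnable parameters.

*Outline of the proofs.* The main implication is (a) $\Rightarrow$ (b). It has three steps.

1. A stable layer carries a small ball to a ball around any point of the support of $K$. By equivariance it does the same for all affine images of these balls. The displacements for which the resulting $L^{p/2}$ inequality holds form a *linear subspace*. This removes all dependence on the kernel and leaves a geometric property of $G|_W$, which we call doubling (Appendix A).
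2. Doubling fails for shears, by a Kakeya construction. For large exponents it also fails for groups that expand in non-invariant directions, by a ping-pong construction (Appendix B).
3. A group that avoids both obstructions lies in a rotation-dilation group (Appendix C).

The converse and Theorem 4.2 follow from Littlewood-Paley theory and an equivariant smoothing of symbols (Appendix D). $\square$

**Corollary 4.3.**

1. *If $G$ is an open subgroup of a real algebraic group, then $W_G$ is the space of vectors fixed by all unipotent elements of $G$.*
2. *If $G$ is any group whose unipotent elements have no common fixed vector other than $0$, then for every $p\neq2$ all $L^p$-stable $G$-steerable layers are pointwise.*

**Remark 4.4.**

- The exponent $2$ has to be excluded. Every bounded function of the Minkowski form is the symbol of an $L^2$-bounded Lorentz-steerable layer.
- Convolutions commute with Bessel potentials. The results are therefore unchanged if $L^p$ is replaced on both sides by a Sobolev space $H^{s,p}$.
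- A network built from $L^p$-stable layers, with $p$ as in Theorem 4.1, and from pointwise nonlinearities processes the slices $x+W_G$ independently. This holds at any depth and width.

## 5 Related Work

Lang & Weiler (2021) solved the kernel constraint on homogeneous spaces of compact groups, and Cesa et al. (2022) extended the solution to more general $G$-spaces. The algebraic step that produces Eq. (2) is taken from the former paper. Jenner & Weiler (2022) derived the constraint for distributional kernels. For the Lorentz group, Zhdanov et al. (2024) parameterize kernels implicitly, and Garbarz (2026) constructs bases on individual orbits. These works solve or parameterize the constraint. Our question is whether a solution is bounded on $L^p$ of the whole space.

The closest results belong to harmonic analysis. Fefferman (1971) used Kakeya sets and a randomization lemma of Meyer to prove that the ball multiplier is unbounded for $p\ne2$. Kenig & Tomas (1979; 1980), motivated by conjectures of Rivière and Strichartz, applied this method to symbols built from quadratic polynomials. The expectation that non-compact semisimple symmetry conflicts with $L^p$-boundedness comes from that line of work, as does the use of Kakeya sets to prove it. For scalar fields and $G=\mathrm O(a,b)$, Corollary 4.3 is a result of their type, for arbitrary measurable symbols.

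Stein (1970) characterized the Riesz transforms by their equivariance. Kobayashi & Nilsson (2008) extended this to groups with open orbits and studied the $L^p$-boundedness of examples. Parcet & Rogers (2016) found Kakeya configurations in infinite orbits of orthogonal groups, in the setting of crossed products. De la Salle (2026) relates tube doubling to the regularity of radial multipliers. We are not aware of an earlier classification for general linear groups.

Two constructions in our proof are borrowed. The tubes in Lemma B.1 are a version of those of Keich (1999), and Lemma B.2 adapts the ping-pong argument of Tits (1972).

## 6 Example Applications

To parameterize stable layers one determines the core, decomposes $\mathcal H$, computes Clebsch-Gordan coefficients and applies Eq. (2). All statements in this section hold for every $p\neq 2$.

**Scalings and rotations.** For $G=\mathbb R_{>0}\times\mathrm O(d)$ the core is $\mathbb R^d$, and the harmonics are $|\xi|^{i\tau}P(\xi/|\xi|)$. Suppose that a scaling $\lambda$ acts on the input and output types by $\lambda^\alpha$ and $\lambda^\beta$. Nonzero stable layers require $\operatorname{Re}\alpha=\operatorname{Re}\beta$. Their symbols are $|\xi|^{\alpha-\beta}$ times an $\mathrm O(d)$-steerable kernel on the sphere. This includes the Riesz layers of Barisin et al. (2024).

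**Boosts in dimension two.** The group $\mathrm{SO}_0(1,1)$ is diagonal in light-cone coordinates, so its core is $\mathbb R^2$. The basis symbols between scalar fields are
$$\operatorname{sgn}(\xi_+)^{k_+}\operatorname{sgn}(\xi_-)^{k_-}|\xi_+\xi_-|^{i\tau},\qquad k_\pm\in\{0,1\},\ \tau\in\mathbb R.$$

**Lorentz and semisimple groups.** A connected semisimple linear group without compact factors is generated by unipotent elements. Its core is therefore its space of fixed vectors. All stable layers are pointwise for $\mathrm{SO}_0(a,b)$ with $ab>0$ and $a+b\ge3$. The same holds for $\mathrm{Sp}(2n,\mathbb R)$, and for $\mathrm{SL}(d,\mathbb R)$, $\mathrm{GL}(d,\mathbb R)$ and $\mathrm{SL}(d,\mathbb Z)$ with $d\ge2$.

**Galilei transformations.** For the maps $(x_0,x)\mapsto(x_0,Rx+x_0v)$ with $R$ orthogonal, the core is $\{x_0=0\}$. Stable layers can be nonlocal in space but are instantaneous in time.

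**Non-algebraic groups.** Let $u_s=\begin{pmatrix}1&s\\0&1\end{pmatrix}$. The group $\{e^su_s\}$ has core $\mathbb R^2$, although its Zariski closure contains shears. The abelian group $\{e^tu_s\oplus e^s\}$ has no nontrivial unipotent element, but its core is only $\operatorname{span}(e_1,e_3)\subset\mathbb R^3$, because it contains shears on a quotient. Thus neither commutativity nor the absence of unipotent elements is sufficient in general.

## 7 Conclusions and Future Work

The two non-compact extensions proposed by Lang and Weiler have different outcomes. Combining compact groups with dilations gives a complete Wigner-Eckart theorem. For Lie groups with finitely many components, this combination already exhausts the stable layers, and infinite-dimensional unitary field types do not enlarge their reach.

Two questions remain open. For groups such as Schottky groups we prove the classification only for $p$ far from $2$, and we do not know whether $p_G=2$ always holds. Also, the proof uses the flat structure of $\mathbb R^d$, so it does not cover curved homogeneous spaces such as de Sitter space.

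# Appendix

We write $X\lesssim Y$ for an inequality up to a constant factor, and $\mathbb B(v,\delta)$ for an open ball.

## A From Stable Layers to the Doubling Property

### A.1 Preliminary Reductions

Let $\mathcal B$ be the space of bounded operators $B:V_{\rm in}\to V_{\rm out}$ with $\sup_g\|g\cdot B\|<\infty$. There is $\kappa\ge1$ such that
$$\kappa^{-1}\|B\|\le\|g\cdot B\|\le\kappa\|B\|\qquad(g\in G,\ B\in\mathcal B). \tag{3}$$
For unitary types $\kappa=1$. For finite-dimensional types, $G$ is bounded on a basis of the invariant space $\mathcal B$ and hence acts on $\mathcal B$ as a bounded group.

Let $T$ be an $L^p$-stable layer and $f\in C_c^\infty(\mathbb R^d)$. The operator
$$(K*f)(x)=\int\widehat K(\xi)\hat f(\xi)e^{2\pi i\xi(x)}d\xi$$
is norm continuous in $x$, and its norm is at most $\|T\|\|\hat f\|_1$. Eq. (1) gives
$$\big(K*(f\circ g^{-1})\big)(gx)=g\cdot(K*f)(x). \tag{4}$$
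The number $\|\hat f\|_1$ does not change when $f$ is replaced by $f\circ g^{-1}$. Hence $K*f$ takes values in $\mathcal B$. For finite-dimensional types it follows that $\widehat K$ takes values in $\mathcal B$ almost everywhere.

The adjoint of $T$ is an $L^{p'}$-stable layer between the contragredient types, and it has the same reach. In the study of reaches we may therefore assume $p>2$. Since $\widehat K$ is bounded, $T$ is bounded on $L^2$, and by interpolation on all spaces between $L^2$ and $L^p$.

**Lemma A.1.** *If $K$ is supported in a $G$-invariant subspace $W$, then $\widehat K(\xi)$ depends only on $\xi|_W$. It is the symbol of an $L^p$-stable layer on $W$, and $T$ applies this layer on each slice $x+W$.*

*Proof.* Consider one matrix element of $K$. Let $\psi\in C_c^\infty$ with $\psi(0)=1$. The distribution $\psi(\varepsilon x)K$ has compact support in $W$, so it is a finite sum of normal derivatives of distributions on $W$. Its Fourier transform is thus polynomial in the normal frequencies. It is also bounded, being a mollification of $\widehat K$. Hence it is constant in the normal frequencies. Letting $\varepsilon\to0$ proves the first claim. The rest follows from Eq. (1) and from testing $T$ on products of a function on $W$ and a function on $W^\perp$. $\square$

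### A.2 The Doubling Property

**Definition A.2.** Let $\Gamma\subseteq\mathrm{GL}(W)$ be a subset and $1<q<\infty$. For bounded Borel sets $E,F\subset W$, write $E\preceq F$ if
$$\Big\|\sum\nolimits_k c_k\mathbf 1_{x_k+g_kE}\Big\|_q\lesssim\Big\|\sum\nolimits_k c_k\mathbf 1_{x_k+g_kF}\Big\|_q$$
holds uniformly over all finite families $c_k\ge0$, $x_k\in W$, $g_k\in\Gamma$. We call $\Gamma$ *$q$-doubling* if $E\preceq F$ whenever $F$ has nonempty interior.

The relation $\preceq$ is transitive. It is preserved by taking subsets and finite unions on the left. Moreover,
$$E\preceq F\quad\Longrightarrow\quad\lambda E+v\preceq\lambda F+v\qquad(\lambda\in\mathbb R\setminus\{0\},\ v\in W), \tag{5}$$
because $x_k+g_k(\lambda E+v)=\lambda\big(\lambda^{-1}(x_k+g_kv)+g_kE\big)$.

**Proposition A.3.** *If $p>2$ and $W$ is the reach of an $L^p$-stable layer, then $G|_W$ is $(p/2)$-doubling.*

*Proof.* By Lemma A.1 we may work on $W$. Put $q=p/2$. Let $U$ be the set of $v\in W$ such that for every $\varepsilon>0$ there is $\delta>0$ with $\mathbb B(v,\delta)\preceq\mathbb B(0,\varepsilon)$.

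*$U$ is a linear subspace.* It contains $0$, and it is closed under scalar multiplication by Eq. (5). Let $v,w\in U$ and $\varepsilon>0$. Choose $\delta$ with $\mathbb B(v,\delta)\preceq\mathbb B(0,\varepsilon)$, and then $\delta'$ with $\mathbb B(w,\delta')\preceq\mathbb B(0,\delta)$. Eq. (5) gives
$$\mathbb B(v+w,\delta')\preceq\mathbb B(v,\delta)\preceq\mathbb B(0,\varepsilon).$$

*$U$ contains the support of $K$.* Let $v$ be in the support and $\varepsilon>0$. There is $f\in C_c^\infty(\mathbb B(0,\varepsilon))$ with $|f|\le1$ and $B:=(K*f)(v)\ne0$. Choose $\delta$ such that $\|K*f-B\|\le\|B\|/(4\kappa^2)$ on $\mathbb B(v,\delta)$. Given a family $(c_k,x_k,g_k)$ with $g_k\in G$, use Eq. (3) to choose unit vectors $e_k\in V_{\rm in}$ with $|(g_k\cdot B)e_k|\ge\|B\|/(2\kappa)$. Put
$$F_k(x)=\sqrt{c_k}\,f\big(g_k^{-1}(x-x_k)\big)e_k.$$
By Eqs. (3) and (4),
$$|F_k|^2\le c_k\mathbf 1_{x_k+g_k\mathbb B(0,\varepsilon)},\qquad|TF_k|^2\ge\frac{\|B\|^2}{16\kappa^2}\,c_k\mathbf 1_{x_k+g_k\mathbb B(v,\delta)}.$$
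Apply $T$ to $\sum\pm F_k$ and average the $p$-th power of the norm over all signs. The Kahane-Khintchine inequality gives $\|\sum|TF_k|^2\|_q\lesssim\|T\|^2\|\sum|F_k|^2\|_q$. Thus $v\in U$.

It follows that $U=W$. Fix $\varepsilon$. Every bounded set $E$ is covered by finitely many of the balls $\mathbb B(v,\delta)$, so $E\preceq\mathbb B(0,\varepsilon)$. By Eq. (5) the ball on the right may have any center. $\square$

Subsets of $q$-doubling sets are $q$-doubling. We need two more permanence properties.

**Lemma A.4.** *Let $\Gamma\subseteq\mathrm{GL}(W)$ be $q$-doubling.*

1. *If $Q\subset\mathrm{GL}(W)$ is compact, then $\Gamma Q$ is $q$-doubling. In particular, so is the closure of $\Gamma$.*
2. *If $U$ is a $\Gamma$-invariant subspace, then the image of $\Gamma$ in $\mathrm{GL}(W/U)$ is $q$-doubling.*

*Proof.* 1. It suffices to compare balls $E,F$ centered at $0$. The sets $hE$ with $h\in Q$ lie in one fixed ball, and the sets $hF$ contain one fixed ball. For the closure, let $Q$ be a compact neighborhood of the identity.

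2. Write points of $W$ as $(y,z)\in U\oplus U^\perp$. Let $g'$ and $g''$ be the maps induced by $g$ on $U$ and on $W/U\cong U^\perp$. Let $E,F$ be balls in $U^\perp$ and let $I$ be a ball of volume one in $U$. Given a finite family $(c_k,z_k,g_k)$, define
$$\Phi_E=\sum_k\frac{c_k}{|\det g_k'|}\int_{y_0\in U,\,|y_0|\le R}\mathbf 1_{(y_0,z_k)+g_k(I\times E)}\,dy_0,$$
and define $\Phi_F$ likewise. Riemann sums for these integrals converge in $L^q$. So $I\times E\preceq I\times F$ gives $\|\Phi_E\|_q\lesssim\|\Phi_F\|_q$, with a constant independent of $R$ and of the family.

Each nonempty slice of $g_k(I\times E)$ parallel to $U$ is a translate of $g_k'I$. Hence there is $R_0$, independent of $R$, such that
$$\mathbf 1_{|y|\le R-R_0}\sum\nolimits_k c_k\mathbf 1_{z_k+g_k''E}(z)\le\Phi_E(y,z)\le\mathbf 1_{|y|\le R+R_0}\sum\nolimits_k c_k\mathbf 1_{z_k+g_k''E}(z).$$
The same holds for $F$. Now let $R\to\infty$. $\square$

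## B Two Obstructions to Doubling

We use the real Jordan decomposition $g=g_eg_hg_u$. Here $g_e$ is *elliptic* (it generates a bounded group), $g_h$ is *hyperbolic* (diagonalizable with positive eigenvalues), and $g_u$ is unipotent. The factors commute, are determined by these properties, and are polynomials in $g$. Conjugation by them gives the Jordan decomposition of conjugation by $g$. A vector with a bounded orbit under $\{g^n:n\in\mathbb Z\}$ is fixed by $g_h$ and $g_u$.

### B.1 Shears

**Lemma B.1.** *If $u$ is unipotent and $\{u^n:n\ge0\}$ is $q$-doubling for some $q$, then $u=\mathrm{id}$.*

*Proof.* Suppose $u\ne\mathrm{id}$. There is a linear form $x$ such that $y:=x\circ(u-\mathrm{id})$ is nonzero and $y\circ u=y$. By Lemma A.4 we may thus assume that $W=\mathbb R^2$ and $u(x,y)=(x+y,y)$. Let
$$E=[0,1)\times[-1,0],\qquad F=[0,1)\times[1,2].$$
For $\omega\in\{0,1\}^n$, let $\alpha_\omega$ be the power of $u$ with exponent $\sum_k\omega_k2^k$, followed by the horizontal translation by $\sum_k\omega_k2^kk/n$. The horizontal cross-sections of $\alpha_\omega E$ and $\alpha_\omega F$ are the intervals $\ell_\omega(y)+[0,1)$, where
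$$\ell_\omega(y)=\sum_{k=0}^{n-1}\omega_k2^k\Big(y+\frac kn\Big).$$

Let $y\ge1$, and let $k$ be the largest index at which $\omega$ and $\omega'$ differ. Then
$$|\ell_\omega(y)-\ell_{\omega'}(y)|\ge\Big(2^k-\sum_{i<k}2^i\Big)\Big(y+\frac kn\Big)\ge1.$$
So the sets $\alpha_\omega F$ are disjoint, and $\|\sum_\omega\mathbf 1_{\alpha_\omega F}\|_q=2^{n/q}$.

Now let $-(s+1)/n\le y\le-s/n$ for an integer $0\le s<n$. The digits with $k\le s$ move $\ell_\omega(y)$ within an interval of length at most
$$\sum_{k\le s}2^k\,\frac{s+1-k}n\le\frac{2^{s+2}}n.$$
The other digits can be chosen in $2^{n-1-s}$ ways. The union of the sets $\alpha_\omega E$ therefore has area at most
$$\frac1n\sum_{s=0}^{n-1}2^{n-1-s}\Big(1+\frac{2^{s+2}}n\Big)\le\frac{3\cdot2^n}n.$$
Their areas add up to $2^n$, so Hölder's inequality gives $\|\sum_\omega\mathbf 1_{\alpha_\omega E}\|_q\ge2^{n/q}(n/3)^{1-1/q}$. For large $n$ this contradicts $E\preceq F$. $\square$

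### B.2 Expansion in Non-Invariant Directions

Every linear group has a normal subgroup of finite index that is *Zariski connected*. In such a group, finitely many nonempty Zariski open subsets always intersect (Wehrfritz, 1973).

**Lemma B.2.** *Let $\Gamma\le\mathrm{GL}(W)$ be Zariski connected and $q$-doubling for arbitrarily large $q$. Then $g_h$ commutes with $\Gamma$ for every $g\in\Gamma$.*

*Proof.* Let $P_\lambda(g)$ be the sum of the eigenspaces of $g_h$ with eigenvalue at least $\lambda$. The $\lambda$-eigenspace is $P_\lambda(g)\cap P_{1/\lambda}(g^{-1})$. It thus suffices to show that each $P=P_\lambda(g)$ is $\Gamma$-invariant.

Suppose that $P$ is not. By Lemma A.4 we may pass to the quotient by the invariant subspace $\bigcap_{\gamma\in\Gamma}\gamma P\subsetneq P$. Then $P\ne0$, and there are $\gamma_1,\dots,\gamma_N\in\Gamma$ with $\bigcap_i\gamma_iP=0$. Let $P'$ be the sum of the remaining eigenspaces of $g_h$. For each $i$, the condition $k\gamma_iP\cap P'=0$ on $k\in\Gamma$ is Zariski open, and it holds for $k=\gamma_i^{-1}$. Choose one $k$ that satisfies it for all $i$.

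Consider the open cones
$$\Omega_i=\{x:\operatorname{dist}(x,\gamma_iP)<\varepsilon|x|\},\qquad\Omega=\bigcup\nolimits_i\Omega_i .$$
For small $\varepsilon$ we have $\bigcap_i\Omega_i=\emptyset$, and the closure of $k\Omega$ meets $P'$ only in $0$. The eigenvalues of $g$ on $P$ have strictly larger modulus than those on $P'$. So a high power $g^m$ maps $k\Omega$ into any prescribed open cone containing $P\setminus\{0\}$. For such $m$, the elements $b_i=\gamma_ig^mk$ satisfy $b_i\Omega\subseteq\Omega_i$. Hence $\sum_i\mathbf 1_{b_i\Omega}\le(N-1)\mathbf 1_\Omega$. By induction, the sum over all $N^n$ words $w$ of length $n$ in the $b_i$ satisfies
$$\sum\nolimits_w\mathbf 1_{w\Omega}\le(N-1)^n.$$

Let $E$ be the unit ball, let $F$ be a ball in $E\cap\Omega$, and let $L=\max_i\|b_i^{\pm1}\|$. Every $wE$ contains $L^{-n}E$, and every $wF$ lies in $L^nE$. Therefore
$$\frac{\|\sum_w\mathbf 1_{wE}\|_q}{\|\sum_w\mathbf 1_{wF}\|_q}\ge\Big(\frac N{N-1}\,L^{-2\dim W/q}\Big)^n.$$
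For large $q$ this is unbounded in $n$, which contradicts doubling. $\square$

## C The Structure of Doubling Groups

The following two facts are standard. We include proofs for convenience.

**Lemma C.1.** *Let $H\le\mathrm{GL}(W)$.*

1. *If every finitely generated subgroup of $H$ is bounded, then $H$ is bounded.*
2. *If $H$ is closed and all its elements are elliptic, then $H$ is compact.*

*Proof.* 1. Choose a finitely generated subgroup whose space of invariant quadratic forms has minimal dimension. By minimality, all these forms are $H$-invariant. One of them is positive definite, since the subgroup is bounded.

2. Each $X$ in the Lie algebra of $H$ is diagonalizable over $\mathbb C$ with imaginary eigenvalues. So $-\operatorname{tr}(XY)$ is an invariant inner product, and the Lie algebra is the sum of its center and a compact semisimple ideal. The center exponentiates to a bounded group. The ideal generates a compact group by Weyl's theorem (Knapp, 2002). Thus the identity component $H^0$ is compact.

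The discrete group $H/H^0$ is torsion, because cyclic subgroups of $H$ are relatively compact. It is also linear. Indeed, the polynomials on $\mathrm{End}(W)$ that are invariant under left multiplication by $H^0$ separate its orbits and form a finitely generated algebra. So $H/H^0$ acts faithfully on those of some bounded degree. By Schur's theorem, finitely generated linear torsion groups are finite (Wehrfritz, 1973). Part 1 now applies. $\square$

We consider the following condition on a group $\Gamma\le\mathrm{GL}(W)$:

$(*)$ $\Gamma$ has a normal subgroup $\Gamma'$ of finite index such that all eigenvalues of all elements of $[\Gamma',\Gamma']$ have modulus one.

**Lemma C.2.** *Condition $(*)$ holds in each of these cases:*

1. *$\Gamma$ is virtually solvable.*
2. *$\Gamma$ is a Lie group with finitely many components and has no unipotent element other than $\mathrm{id}$.*
3. *$\Gamma$ is $q$-doubling for arbitrarily large $q$.*

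*Proof.* In case 1, the Lie-Kolchin theorem gives a normal subgroup of finite index that is triangular over $\mathbb C$. Its commutator subgroup is unipotent.

In the other two cases we first find $\Gamma'$ such that $g_h$ commutes with $\Gamma'$ for all $g\in\Gamma'$. In case 3 this is Lemma B.2. In case 2 let $\Gamma'$ be the identity component and $\mathfrak g$ its Lie algebra. Suppose that conjugation by $g$ has an eigenvalue of modulus $\ne1$ on $\mathfrak g$. Then some nonzero $X\in\mathfrak g$ has conjugates tending to $0$. So $X$ is nilpotent and $\exp X$ is a nontrivial unipotent element, which is excluded. Hence conjugation by $g_h$ is trivial on $\mathfrak g$, and so on $\Gamma'$.

The maps $g_h$ now commute with each other, and their joint eigenspaces are $\Gamma'$-invariant. On such a space $U$, all eigenvalues of $g\in\Gamma'$ have the same modulus, namely $|\det g|_U|^{1/\dim U}$. This equals one on $[\Gamma',\Gamma']$. $\square$

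**Proposition C.3.** *Let $\Gamma\le\mathrm{GL}(W)$ satisfy $(*)$. Suppose that $\Gamma$ is $q$-doubling for some $q$, or that $\Gamma$ is closed and $g_u=\mathrm{id}$ for all $g\in\Gamma$. Then $\Gamma$ lies in a rotation-dilation group.*

*Proof.* We use doubling only in Steps 1 and 4, to show that certain unipotent maps are trivial. Under the second hypothesis both of these conclusions are immediate.

*Step 1: the closure $H$ of $[\Gamma',\Gamma']$ is compact.* Each $k\in H$ has eigenvalues of modulus one, so $k_u^n=k^nk_e^{-n}$. By Lemma A.4 the powers of $k_u$ form a doubling set, and Lemma B.1 gives $k_u=\mathrm{id}$. Now apply Lemma C.1.

*Step 2: for $g\in\Gamma'$, the maps $g_h$ and $g_u$ commute with $\Gamma'$.* Each $k\in H$ has a bounded orbit under conjugation by $g$. Hence $g_h$ and $g_u$ commute with $H$, and $g_e$ normalizes $H$. For $\gamma\in\Gamma'$ we have
$$\gamma g\gamma^{-1}=gk=(g_ek)\,g_h\,g_u$$
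with some $k\in H$. The factor $g_ek$ lies in the bounded group $\langle g_e\rangle H$ and commutes with the other two. So this is a Jordan decomposition. Its uniqueness gives $\gamma g_h\gamma^{-1}=g_h$ and $\gamma g_u\gamma^{-1}=g_u$.

*Step 3: the elliptic parts of the elements of $\Gamma'$ lie in a compact group.* By Step 2, all hyperbolic and unipotent parts commute with all Jordan parts of elements of $\Gamma'$. Hence $[g_e,\gamma_e]=[g,\gamma]\in H$. Finitely many elliptic parts $e_1,\dots,e_n$ therefore generate a subgroup of the bounded set $H\langle e_1\rangle\cdots\langle e_n\rangle$. By Lemma C.1, the closed group $L$ generated by all elliptic parts is compact.

It follows that $g\gamma=(g_e\gamma_e)(g_h\gamma_h)(g_u\gamma_u)$ is a Jordan decomposition. Thus $g\mapsto g_h$ and $g\mapsto g_u$ are homomorphisms on $\Gamma'$. Let $W=\bigoplus_iW_i$ be the decomposition into joint eigenspaces of the $g_h$. On $W_i$ write
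$$g_h=e^{\chi_i(g)}\mathrm{id},\qquad g_u=\exp\nu_i(g).$$
The $\chi_i$ are distinct homomorphisms to $\mathbb R$. Each $\nu_i$ is a homomorphism to an additive group of commuting nilpotent maps.

*Step 4: $\nu_i=\chi_iN_i$ for a nilpotent $N_i$.* We work on $W_i$, which is a quotient of $W$ as a $\Gamma'$-space. If $\chi_i=0$, then $g_u^n=g^ng_e^{-n}$, so $\nu_i=0$ as in Step 1. In this case put $N_i=0$.

Otherwise fix $g$ with $\chi_i(g)\ne0$ and put $N_i=\nu_i(g)/\chi_i(g)$. For $\gamma\in\Gamma'$ let $\alpha=\chi_i(\gamma)/\chi_i(g)$, and let $X=\nu_i(\gamma)-\alpha\nu_i(g)$, which is nilpotent. With $s_n=n\alpha-\lfloor n\alpha\rfloor$ we have
$$\gamma^ng^{-\lfloor n\alpha\rfloor}=\exp(nX)\;l_n\;e^{s_n\chi_i(g)}\exp\big(s_n\nu_i(g)\big),\qquad l_n\in L.$$
The factors after $\exp(nX)$ stay in a compact subset of $\mathrm{GL}(W_i)$. Lemmas A.4 and B.1 give $X=0$, as required.

Put $D_i=\mathrm{id}+N_i$ and define $A$ as in Definition 3.1. We have shown that $g=g_e\,a_{(\chi_1(g),\dots,\chi_r(g))}$ for all $g\in\Gamma'$.

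*Step 5: passage to $\Gamma$.* Since $\Gamma$ normalizes $\Gamma'$, it permutes the $\chi_i$ and the $W_i$. It also permutes the $D_i$. Indeed, $\chi_i(g)D_i$ is the logarithm of $g_hg_u$ on $W_i$, and $D_i=\mathrm{id}$ if $\chi_i=0$. Hence $\Gamma A$ is a group.

Fix a Lebesgue measure on each $W_i$. Let $C_0\le\Gamma A$ consist of the elements that map each $W_i$ to its image $W_{\pi(i)}$ in a measure-preserving way. The map $a_t$ scales volume in $W_i$ by $e^{t_i\dim W_i}$, so $\Gamma A=C_0A$. The group $L$ preserves each $W_i$ and its measure, so $C_0\cap\Gamma'A\subseteq L$. This subgroup has finite index in $C_0$, and therefore $C_0$ is bounded. Its closure $C$ is compact, permutes the pairs $(W_i,D_i)$, and satisfies $\Gamma\subseteq CA$. $\square$

## D Proofs of the Main Theorems

### D.1 Multipliers Adapted to a Rotation-Dilation Group

We use the notation of Section 3. For a function $n$ on $W^*$, let $T_n$ be the operator with symbol $n$, and put $n_t=n\circ a_{-t}^\top$.

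We rely on the anisotropic Littlewood-Paley inequality (Rivière, 1971; Calderón & Torchinsky, 1975). Applied to Hilbert space valued functions in each variable in turn, it gives the following. Let $1<p<\infty$ and $\varphi(\xi)=\prod_i\varphi_i(\xi_i)$ with $\varphi_i\in C_c^\infty(W_i^*\setminus\{0\})$. Then
$$\Big\|\Big(\int_{\mathbb R^r}|T_{\varphi_t}f|^2dt\Big)^{1/2}\Big\|_p\lesssim\prod_i\|\varphi_i\|_{C^{N_0}}\,\|f\|_p. \tag{6}$$
Here $N_0$ is fixed, and the constant is uniform when the supports lie in fixed compact sets.

From now on let $\varphi(t,\theta)=\prod_i\phi(t_i)$, where $\phi\in C_c^\infty(\mathbb R)$ is real and $\int\phi^2=1$. Then $\varphi$ is $C$-invariant, and $\int\varphi_t^2\,dt=1$ on $\mathcal M$. Call a function on $\mathcal M$ *regular* if it is smooth and all its derivatives in $(t,\theta)$, including that of order zero, are bounded. The functions in $\mathcal H$ are regular.

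**Lemma D.1.** *There is $N$ such that $\|T_n\|_{L^p\to L^p}\lesssim\|n\|_{C^N(\mathcal M)}$ for all regular $n$.*

*Proof.* Choose $\zeta\in C_c^\infty(\mathcal M)$ equal to one on the support of $\varphi$. With $e_x(\xi)=e^{2\pi i\xi(x)}$, Fourier inversion gives
$$\zeta\,n_{-t}=\int k_t(x)e_x\,dx,\qquad|k_t(x)|\lesssim\|n\|_{C^N}(1+|x|)^{-N},$$
uniformly in $t$. Hence $n=\iint k_t(x)\,(e_x\varphi)_t\,\varphi_t\,dt\,dx$. For Schwartz functions $f,h$ we obtain
$$|\langle h,T_nf\rangle|\le\int\sup_t|k_t(x)|\int\big|\langle T_{\varphi_t}h,T_{(e_x\varphi)_t}f\rangle\big|\,dt\,dx.$$
By Cauchy-Schwarz in $t$, Hölder's inequality and Eq. (6), the inner integral is $\lesssim(1+|x|)^{rN_0}\|h\|_{p'}\|f\|_p$. Take $N>rN_0+\dim W$. $\square$

### D.2 Proof of Theorem 4.1 and Corollary 4.3

*(b) $\Rightarrow$ (c).* For $W=0$ use the identity layer. Otherwise let $G|_W\le CA$. Take scalar input fields, and let $g$ act on the output space $W^*\otimes\mathbb C$ by $c^{-\top}$, where $g|_W=ca$. This is a unitary type. The symbol $\widehat K(\xi)=\theta(\xi|_W)$ satisfies Eq. (1). By Lemma D.1 and Fubini's theorem, it defines a layer that is stable for all exponents.

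Its reach lies in $W$. Suppose the reach were smaller. By Lemma A.1, $\theta$ would then be invariant under translations along a line $\mathbb R\eta\subseteq W^*$. Choose $i$ with $\eta_i\ne0$. Continuity gives $\theta_i(\eta_i)=\theta_i(-\eta_i)$. This is impossible, since $\theta_i$ is odd and nowhere zero.

*(c) $\Rightarrow$ (a)* is trivial.

*(a) $\Rightarrow$ (b).* We may assume $p>2$. If $W$ is the reach of an $L^p$-stable layer, then $G|_W$ is doubling by Proposition A.3. By Lemma B.1 it has no nontrivial unipotent element. This proves the last statement of the theorem. If $G$ is virtually solvable or a Lie group with finitely many components, then $W$ is admissible by Lemma C.2 and Proposition C.3. So $p_G=2$ works in these cases.

Now let $G$ be arbitrary. Let $R_p$ be the sum of the reaches of all $L^p$-stable layers between unitary types. By taking a finite direct sum, we see that $R_p$ is the reach of one such layer. By interpolation, $R_p$ decreases as $p$ increases. So it equals a fixed subspace $R$ for all $p$ above some threshold. Then $G|_R$ is $q$-doubling for all large $q$.

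Every invariant subspace $W\subseteq R$ inherits condition $(*)$, which holds on $R$ by Lemma C.2. If $W$ is the reach of an $L^p$-stable layer between unitary types and $p$ is above the threshold, then $W\subseteq R$ and $G|_W$ is doubling. Proposition C.3 shows that $W$ is admissible. The same argument applies to finite-dimensional types. Let $p_G$ be the larger of the two thresholds. $\square$

*Proof of Corollary 4.3.* Part 2 follows from the last statement of Theorem 4.1 and Lemma A.1.

For part 1, let $W$ be the space fixed by all unipotent elements. It is $G$-invariant, and it contains $W_G$ by Theorem 4.1. An open subgroup of a real algebraic group has finitely many components, contains the unipotent parts of its elements, and has closed image in every algebraic representation. So $G|_W$ is closed and its elements have trivial unipotent part. By Lemma C.2 and Proposition C.3, $W$ is admissible. $\square$

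### D.3 Proof of Theorem 4.2

Put $W=W_G$. By Theorem 4.1 and Appendix A.1, every $L^p$-stable layer has a symbol $n:W^*\to\mathcal B$. We give the finite-dimensional space $\mathcal B$ a $G$-invariant inner product.

*Step 1: the steerable elements of $\mathcal H\otimes\mathrm{Hom}(V_l,V_J)$.* The space $\mathcal H$ is closed under complex conjugation. So each element of this tensor product is uniquely a finite sum $\sum\overline{Y_{ji}^m}\,B_{ji}^m$. Unitarity of $\rho_j$ gives
$$\overline{Y_{ji}^m(g^{-\top}\xi)}=\sum\nolimits_{m'}\rho_j^{mm'}(g)\,\overline{Y_{ji}^{m'}(\xi)}.$$
Hence Eq. (1) holds if and only if $g\cdot B_{ji}^{m'}=\sum_m\rho_j^{mm'}(g)B_{ji}^m$ for all $g,j,i,m'$. This says that each family $(B_{ji}^m)_m$ defines an intertwiner $V_j\to\mathrm{Hom}(V_l,V_J)$, or equivalently $V_j\otimes V_l\to V_J$. The symbols in Eq. (2) are therefore a basis of the steerable elements. They are stable by Lemma D.1.

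A strong limit of steerable layers is steerable, so it remains to prove density. We use the following principle. If symbols converge in $L^1_{\rm loc}(\mathcal M)$ and their operators are uniformly bounded on $L^p$, then these operators converge in the weak operator topology. This is seen by testing on Schwartz functions. Moreover, a linear space of operators has the same closure in the weak and the strong operator topology.

*Step 2: reduction to regular symbols.* Choose a $C$-invariant $\psi\in C_c^\infty(W^*)$ with $\psi\geq0$ and $\int\psi=1$. Define
$$n^\varepsilon(\xi)=\int\psi(\eta)\int_{\mathbb R^r}\varphi_t(\xi)^2\,n(\xi-\varepsilon a_t^\top\eta)\,dt\,d\eta.$$
The operation $n\mapsto n^\varepsilon$ commutes with the actions of $A$ and $C$ on the variable, and with linear maps on the values. So $n^\varepsilon$ is steerable.

On a compact subset of $\mathcal M$, only a bounded set of $t$ contributes. There $n^\varepsilon$ is smooth, and each derivative is bounded by a constant, depending on $\varepsilon$, times $\|n\|_\infty$. Applying this to all the functions $n_t$ shows that $n^\varepsilon$ is regular. Also $n^\varepsilon\to n$ in $L^1_{\rm loc}(\mathcal M)$ as $\varepsilon\to0$.

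For the uniform bound, fix $\eta$. Translating a symbol conjugates its operator by a modulation. So the bilinear form of the inner integral is
$$\int\big\langle T_{\varphi_t}h,\ \mu_t\,T_n(\overline{\mu_t}\,T_{\varphi_t}f)\big\rangle\,dt,$$
where each $\mu_t$ is a function of modulus one. By the Marcinkiewicz-Zygmund theorem, $T_n$ extends boundedly to $L^p$ functions with values in $L^2(dt)$. Cauchy-Schwarz, Hölder's inequality and Eq. (6) bound the form by a constant times $\|T_n\|\|h\|_{p'}\|f\|_p$, uniformly in $\varepsilon$ and $\eta$. We may thus assume that $n$ is regular.

*Step 3: reduction to polynomials in $\theta$.* Project $n(t,\cdot)$ onto the eigenspaces of the Laplacian on $S_1\times\dots\times S_r$ with eigenvalue at most $k$. These eigenspaces consist of polynomials. The projection commutes with $CA$, and it converges to $n$ in every $C^N(\mathcal M)$ as $k\to\infty$. By Lemma D.1 we may therefore regard $n$ as a function of $t$ with values in a finite-dimensional invariant space $Z$ of $\mathcal B$-valued polynomials in $\theta$.

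*Step 4: expansion in $t$.* Let $G'\le G$ be the normal subgroup of finite index that preserves each $W_i$. For $g\in G'$, Eq. (1) takes the form
$$n(t+b(g))=\sigma(g)\,n(t),$$
where $b:G'\to\mathbb R^r$ is a homomorphism and $\sigma$ is a unitary representation on $Z$. The span of the values of $n$ is $\sigma$-invariant, and $\ker b$ acts trivially on it. So $\sigma(G')$ is abelian on this span, which therefore has a basis of joint eigenvectors $z_\beta$.

Write $n(t)=\sum_\beta n_\beta(t)z_\beta$, and let $\Lambda$ be the closure of $b(G')$. Each $n_\beta$ is continuous and nonzero, so it transforms under translations by $\Lambda$ with a continuous unitary character. This character extends to a character $e^{i\tau_\beta\cdot t}$ of $\mathbb R^r$. Thus
$$n_\beta(t)=e^{i\tau_\beta\cdot t}w_\beta(t),$$
where $w_\beta$ is a smooth function with bounded derivatives on $\mathbb R^r/\Lambda\cong\mathbb T^{r_1}\times\mathbb R^{r_2}$.

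Cut off $w_\beta$ smoothly at scale $R$ in the factor $\mathbb R^{r_2}$, and repeat it periodically with disjoint supports. As $R\to\infty$, the results converge locally uniformly to $w_\beta$ and have uniformly bounded derivatives. Each of them is in turn the limit of its Fourier series in every $C^N$. Every Fourier mode is a character of $\mathbb R^r$ that is trivial on $\Lambda$. By Lemma D.1, $T_n$ lies in the closure of the $G'$-steerable layers with symbols in $\mathcal H\otimes\mathcal B$.

*Step 5: passage to $G$.* Average these layers by conjugation over the finite group $G/G'$. This operation is strongly continuous and fixes $T_n$. It maps $G'$-steerable symbols in $\mathcal H\otimes\mathcal B$ to $G$-steerable symbols in the same space. By Step 1, the latter are finite linear combinations of the symbols in Eq. (2). $\square$
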